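# The Communication Cost of Large-Scale Expectile Regression With Covariates Missing at Random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Distributed methods for regression with covariates missing at random aim to match an estimator that uses all the data at once. We determine how much communication this takes when the missingness mechanism is unknown. The $N$ independent, identically distributed records are split evenly among $K=N^{\kappa+o(1)}$ machines, which write on a public blackboard. The always-observed variables have a density bounded above and below on $[0,1]^d$, and the missing covariates take finitely many values. The selection probability and the conditional covariate probabilities are bounded away from zero and have Hölder smoothness $s_1$ and $s_2$, with $s_1+s_2>d/2$. The target is the minimizer of the population expectile loss. For every $\kappa\in(0,1)$ except one transition point, we find the exact exponent of the number of bits needed per machine. Above it, a protocol with a bounded number of rounds is asymptotically equivalent to the pooled augmented inverse probability-weighted estimator with the true nuisance functions. Below it, no protocol attains even the root-$N$ rate uniformly, however many rounds it uses. The exponent is not monotone in $\kappa$. It is positive exactly in an intermediate window, which is nonempty if and only if $s_1+s_2<d$.

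**INDEX TERMS** Communication complexity, expectile regression, interactive protocol, large-scale data, missing at random, oracle property.

## I. INTRODUCTION

Large surveys and health records are often stored on many machines, and some of their covariates are missing. Distributed storage calls for short messages, while missing values call for estimating a selection probability. This paper measures the conflict between these two requirements.

We work with expectile regression, which Newey and Powell [14] defined through the loss
$$\rho_\tau(u)=|\tau-I(u\le0)|u^2,\qquad \tau\in(0,1).\tag{1.1}$$
Pan, Liu and Cai [17] combined inverse probability weighting with the communication-efficient surrogate loss (CSL) of Jordan *et al.* [10]. Their aim was to match the pooled, or oracle, estimator with little communication. Their analysis takes the selection probability to be logistic and the number of machines to be fixed. Later work treats weighted quantile regression [6], federated complete-case and weighted estimators [23], and blockwise missingness [9]. These papers study particular procedures. We ask when any procedure can match the oracle.

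For pooled data, the role of the logistic assumption is well understood. Robins *et al.* [19] showed that root-$N$ estimation of a missing-data mean requires $s_1+s_2\ge d/2$, where $s_1,s_2$ are the smoothness indices of the two nuisance functions and $d$ is their dimension. Liu *et al.* [12] attained efficiency when $s_1+s_2>d/2$, without smoothness of the covariate density. Newey and Robins [15] and McGrath and Mukherjee [13] showed the value of fitting the nuisance functions on separate samples, at resolutions chosen for the target parameter.

For distributed data, communication lower bounds are known for estimating a parameter vector or a whole function [2], [5], [24]. Sharp limits on the number of machines are known for particular averaging methods [21]. Closer to our problem are quadratic functionals under local privacy [3], and the two-party problems of estimating a Hamming distance or a correlation [4], [7], [20]. In the two-party problems, each party holds one of two vectors. In ours, every machine has data on both nuisance functions, so their posterior distribution does not factor.

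In this paper, we find the exact exponent of the number of bits per machine needed to match the oracle. The model has bounded observed variables, discrete missing covariates and Hölder nuisance functions. Polylogarithmic messages suffice with few machines, and again with very many. If $s_1+s_2<d$, there is a window in between where every protocol needs polynomially many bits. The main step is a lower bound for estimating an inner product on a blackboard with unrestricted interaction.

Section II describes the model, and Section III states the results. Section IV gives the algorithm, Section V an example, and Section VI some concluding remarks. All proofs are in the Appendix.

## II. DESIGN AND ESTIMATION

Let $V\in[0,1]^d$ collect the variables that are always observed. Its first coordinate is the response $Y$. A possibly empty subvector $W$ of the other coordinates enters the regression, and the remaining coordinates are auxiliary. The covariate $T$ takes values in a fixed finite set $\mathcal T\subset\mathbb R^q$, $q\ge1$, whose affine hull is $\mathbb R^q$. It is observed only when $R=1$. Each of $K$ machines stores $n$ independent copies of $O=(V,R,RT)$, and $N=nK$.

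Fix $\tau$, and put $X=(1,W^{\rm T},T^{\rm T})^{\rm T}$ and $\psi_\tau=\rho_\tau'$. The parameter is
$$\beta_0=\beta(P)=\arg\min_\beta {\rm E}_P\,\rho_\tau(Y-X^{\rm T}\beta).\tag{2.1}$$
It is the coefficient of the linear expectile model whenever that model holds. Define
$$\ell_\beta=X\psi_\tau(Y-X^{\rm T}\beta),\qquad \Psi(\beta)={\rm E}\ell_\beta,\qquad H=-\nabla\Psi(\beta_0),$$
$$\pi(v)=P(R=1|V=v),\qquad a=1/\pi,\qquad b_\beta(v)={\rm E}[\ell_\beta|V=v].$$
With all data in one place and $a,b_\beta$ known, one would use the augmented inverse probability-weighted estimator [18]. Its influence function is
$$\varphi_P(O)=H^{-1}\big[Ra(V)\{\ell_{\beta_0}-b_{\beta_0}(V)\}+b_{\beta_0}(V)\big].\tag{2.2}$$
This is the efficient influence function for (2.1) in the nonparametric missing-at-random model. We say that $\widehat\beta$ has the *oracle property* over a class $\mathcal P$ if, uniformly in $P\in\mathcal P$,
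$$\widehat\beta-\beta(P)=\frac1N\sum_{j=1}^N\varphi_P(O_j)+o_p(N^{-1/2}).\tag{2.3}$$

A *$B$-bit protocol* is a binary tree, possibly chosen with public randomness. Each internal node belongs to one machine. That machine writes a bit, whose distribution depends on the node and on its own data, and all machines see it. Every path contains at most $B$ nodes of each machine. The estimator is a function of the final transcript $\Pi$ and the public randomness. Thus writing is charged, reading is free, and the number of rounds is unrestricted. The CSL iteration at finite precision is one such protocol.

## III. ASYMPTOTIC PROPERTIES

Fix known constants $s_1,s_2>0$ and $M\ge2|\mathcal T|$. Let $\mathcal P$ be the class of laws satisfying (C1)–(C4) below.

(C1) $P(R=1|V,T)=\pi(V)\ge1/M$.

(C2) $V$ has a density $f$ with $1/M\le f\le M$. No smoothness of $f$ is assumed.

(C3) $p_t(v)=P(T=t|V=v)\ge1/M$ for all $t\in\mathcal T$.

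(C4) The $C^{s_1}$ Hölder norm of $a$ and the $C^{s_2}$ Hölder norm of each $p_t$ are at most $M$.

(C5) $s_1+s_2>d/2$, and $\log K/\log N\to\kappa\in(0,1)$.

Define
$$\nu=\frac d{2(s_1+s_2)}<1,\qquad s=\frac{\max(s_1,s_2)}d>\frac14,$$
$$e_*(\kappa)=\max\Big\{\nu,\ \min\Big(1-2s(1-\kappa),\ \frac{1+2s}{1+4s}\Big)\Big\},$$
$$\gamma_*(\kappa)=\begin{cases}0,&\kappa<1-\nu,\\ \max\{e_*(\kappa)-\kappa,\,0\},&\kappa>1-\nu.\end{cases}\tag{3.1}$$

**Theorem 1:** *Assume (C1)–(C5) and $\kappa\ne1-\nu$.*

*(a) For every $\gamma>\gamma_*(\kappa)$, there are protocols with $B\le N^\gamma$ and a bounded number of rounds that have the oracle property over $\mathcal P$. If $\kappa<1-\nu$ or $\kappa>e_*(\kappa)$, then $B=O(\log^4N)$ suffices.*

*(b) For every $0\le\gamma<\gamma_*(\kappa)$, there is $\delta>0$ such that every sequence of protocols with $B\le N^{\gamma+o(1)}$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\widehat\beta-\beta(P)\|\ge N^{-1/2+\delta}\big)\ge\frac12.$$

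Solving $\gamma_*(\kappa)>0$ gives the following.

**Corollary 1:** *Under the assumptions of Theorem 1, a positive power of $N$ bits per machine is necessary for the oracle property if and only if $1-\nu<\kappa<\bar\kappa$, where*
$$\bar\kappa=\begin{cases}\nu,&s\ge1/2,\\ \max\{\nu,\,(1+2s)/(1+4s)\},&s<1/2.\end{cases}$$
*This window is nonempty if and only if $s_1+s_2<d$.*

**Remark 1:** If $\pi$ is known, $O(\log^4N)$ bits give the oracle property for every $\kappa\in(0,1)$; see the end of the proof of Lemma 2. Knowing $\pi$ does not improve (2.2), and in [17, Remark 1] estimated weights do at least as well as true ones. Inside the window, however, knowing $\pi$ saves a polynomial factor in communication.

**Remark 2:** If $W$ is empty and $T$ is binary, the linear expectile model holds for every $P\in\mathcal P$. In that case part (b) is a lower bound for a correctly specified regression, in every dimension $d$.

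**Remark 3:** Theorem 1 also holds for the missing-data mean ${\rm E}T$, with its own augmented influence function. Part (a) is then Lemma 2 with $w=1$. Part (b) follows because, in the family of Lemma 7, the shift in ${\rm E}T$ has the form (A.12) with $\psi_\tau$ replaced by 1.

## IV. TWO-RESOLUTION ALGORITHM

Write $L=\lceil\log N\rceil$. By (C2) and (C3), the population loss is uniformly strongly convex. Hence all $\beta(P)$ lie in a known ball, and we let $\mathcal B$ be a larger concentric ball.

For $\beta\in\mathcal B$, each coordinate of $\ell_\beta$ is a sum over $t$ of a known bounded function of $V$ times $I(T=t)$. Every bounded function is a difference of two bounded functions that are at least 1. It therefore suffices to estimate finitely many quantities ${\rm E}[w(V)U]$, where $w$ is known, $1\le w\le C$, and $U=I(T=t)$. The nuisance functions are $a$ and $b={\rm E}[U|V=\cdot\,]$.

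Partition $[0,1]^d$ into $k$ equal dyadic cubes. Let $\mathcal S_k$ be the space of piecewise polynomials of degree at most $\lceil\max(s_1,s_2)\rceil$, and let $z(v)$ be the vector of its orthonormal Legendre basis. To fit a nuisance function from $m$ records, split them into $L^2$ equal batches, set $c_0=0$, and compute
$$c_j=c_{j-1}+\iota\ \underset{\text{batch }j}{\rm average}\ \big[w(V)z(V)\{U'-Rz(V)^{\rm T}c_{j-1}\}\big].\tag{4.1}$$
Here $\iota=1/(M\sup w)$, with $U'=1$ for $a$ and $U'=RU$ for $b$. The fit is $z^{\rm T}c_{L^2}$. Fresh batches invert the unknown Gram matrix almost without bias, as in the stochastic Neumann series of [1].

A fit is *local* if each machine computes it from its own records. It is *shared* if it is computed from records posted on the blackboard, with the posting spread evenly over the machines. Let $g^1$ be the rougher of $a,b$ and $g^0$ the smoother, breaking ties arbitrarily. We fit $g^j$ at resolution $k_j$ from $m_j$ records, using disjoint records for the two fits.

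Take $m\asymp N^e$, with $e<1$ slightly larger than $e_*(\kappa)$, and then take $\delta>0$ small. Table 1 lists three schemes. Use scheme L if $\kappa<1-\nu$. Otherwise use H if the first term attains the minimum in $e_*$, and S if the second does.

**TABLE 1.** Sample sizes and resolutions, up to constant factors.

| Scheme | Fit of $g^1$ | $m_1$ | $k_1$ | Fit of $g^0$ | $m_0$ | $k_0$ |
|---|---|---|---|---|---|---|
| L | local | $nN^{-\delta}$ | $nN^{-3\delta}$ | local | $nN^{-\delta}$ | $k_1$ |
| H | shared | $m$ | $mN^{-2\delta}$ | local | $nN^{-\delta}$ | $nN^{-3\delta}$ |
| S | shared | $m$ | $mN^{-2\delta}$ | shared | $m$ | $m^{1/(1+2s)}$ |

Every machine sets aside the same number $o(n)$ of records for fitting. Machine $i$ then posts the average, over its other records, of
$$w(V)\big[R\widehat a_i(V)\{U-\widehat b_i(V)\}+\widehat b_i(V)\big].\tag{4.2}$$
Averaging over machines and combining the pairs $(w,U)$ gives an estimator $\widehat\Psi(\beta)$. All posted numbers, including the values $w(V)$ of posted records, are rounded down to $L^4$ binary places.

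**Algorithm 1** Distributed Expectile Regression With an Unknown Missingness Mechanism

1. Machine 1 splits $\lfloor n/L\rfloor$ of its records into three parts.
   - On the first, it fits $a$ by (4.1) with $w=1$ and $k\asymp\sqrt n$, and truncates the fit to $[1,M]$.
   - On the second, it minimizes the resulting weighted expectile loss over $\mathcal B$ to get $\beta^{(0)}$.
   - On the third, it computes the weighted Hessian $\widehat H$ at $\beta^{(0)}$. It posts $\beta^{(0)}$ and $\widehat H$.
2. For $l=0,\dots,l_0$, where $l_0$ is a large constant:
   - Each machine takes a fresh block of records, of size $\lfloor n/L\rfloor$ if $l<l_0$ and $n-(l_0+1)\lfloor n/L\rfloor$ if $l=l_0$.
   - The machines compute $\widehat\Psi(\beta^{(l)})$ from these blocks.
   - Let $\beta^{(l+1)}$ be the projection onto $\mathcal B$ of $\beta^{(l)}+\widehat H^{-1}\widehat\Psi(\beta^{(l)})$.
3. Return $\widehat\beta=\beta^{(l_0+1)}$, or 0 if $\widehat H$ is singular.

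## V. NUMERICAL ILLUSTRATION

Table 2 evaluates (3.1) for $d=5$ and $s_1=s_2=2$. These are exact values, and no simulation is involved.

**TABLE 2.** Exponent of the number of bits per machine.

| Range of $\kappa$ | $\gamma_*(\kappa)$ | Scheme |
|---|---|---|
| $(0,\,3/8)$ | $0$ | L |
| $(3/8,\,17/32]$ | $5/8-\kappa$ | H |
| $[17/32,\,8/13]$ | $(1-\kappa)/5$ | H |
| $[8/13,\,9/13]$ | $9/13-\kappa$ | S |
| $(9/13,\,1)$ | $0$ | S |

At $\kappa=3/8$, a single machine ceases to have enough records to remove the bias, and the exponent jumps from 0 to $1/4$. Beyond $\kappa=9/13$, a bounded number of posted records per machine gives a large enough shared sample.

## VI. DISCUSSION

Two obstructions produce the window. Removing the bias requires resolution $N^\nu$, which must come from one machine or from the blackboard. Controlling the variance requires learning the smoother nuisance function, and this can cost more. When $s_1=s_2<d/2$, the second obstruction determines the right end of the window once $s_1>d/\sqrt8$.

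Theorem 1 identifies exponents, and leaves subpolynomial factors and the point $\kappa=1-\nu$ open. The algorithm uses the smoothness indices. The lower bound remains valid if reading is also charged, but schemes H and S let every machine read the shared sample. Unbounded responses and selection probabilities that approach zero are not covered.

## APPENDIX

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. The symbol $\lesssim$ hides constants and powers of $L$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. All bounds are uniform over $\mathcal P$ and over protocols.

### A. The upper bound

Put $\langle g,g'\rangle_w={\rm E}[Rw(V)g(V)g'(V)]$. Its weight $w\pi f$ is bounded above and below. Let $g_k$ be the projection of $g$ onto $\mathcal S_k$ in this inner product. The projection acts cube by cube and is bounded in the supremum norm. Thus $\|g-g_k\|_\infty\le Ck^{-s_g/d}$ for $g\in\{a,b\}$ with smoothness $s_g$.

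**Lemma 1:** *If $k\le N$ and $kL^2/m\to0$, the fit $\widehat g$ from (4.1) has $\|{\rm E}\widehat g-g_k\|_\infty$ negligible, and*
$$\|{\rm Cov}(c_{L^2})\|_{\rm op}\le CL^2/m,\qquad \sup_v{\rm E}\{\widehat g(v)-g(v)\}^2\le C(k^{-2s_g/d}+kL^2/m).$$

*Proof of Lemma 1:* The matrix $G={\rm E}[Rwzz^{\rm T}]$ is block diagonal, with eigenvalues in $[c,1/\iota]$. By (C1), ${\rm E}[wzU']=\langle z,g\rangle_w$. If $c^*$ is the coefficient vector of $g_k$, it follows that
$${\rm E}c_j=\{I-(I-\iota G)^j\}c^*.$$
This proves the first claim. It also gives $\|z^{\rm T}{\rm E}c_j\|_\infty\le C$, because no block of ${\rm E}c_j$ is longer than the corresponding block of $c^*$.

Let $\lambda_j=\|{\rm Cov}(c_j)\|_{\rm op}$. Since $\|z(v)\|^2\le Ck$, we have $\sup_v{\rm E}(z(v)^{\rm T}c_j)^2\le C(1+k\lambda_j)$. Now $c_j-{\rm E}c_j$ equals $(I-\iota G)(c_{j-1}-{\rm E}c_{j-1})$ plus a conditionally centered batch average. Therefore
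$$\lambda_j\le(1-c')\lambda_{j-1}+CL^2m^{-1}(1+k\lambda_{j-1}).$$
Induction gives $\lambda_j\le CL^2/m$, and the last claim follows. ∎

**Lemma 2:** *In each scheme, the average of (4.2) over the machines equals the pooled average of $w[Ra(U-b)+b]$ plus $o_p(N^{-1/2})$, uniformly in $1\le w\le C$.*

*Proof of Lemma 2:* Rounding preserves dyadic cubes, and each step of (4.1) magnifies an error by at most a fixed power of $N$. The total rounding error is at most $e^{O(L^3)}2^{-L^4}$, so we ignore it.

By Lemma 1 and the independence of the two fits, (4.2) differs from $w[Ra(U-b)+b]$ by $o(1)$ in mean square. Given the fitting samples, the centered differences therefore average to $o_p(N^{-1/2})$. Omitting $o(N)$ records changes the pooled average by the same order. The conditional mean of the difference on machine $i$ is $-\langle\widehat a_i-a,\widehat b_i-b\rangle_w$, and it remains to bound its average.

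Write $\widehat g_i^j-g^j=\epsilon_i^j+r^j$, where $r^j=g^j_{k_j}-g^j$. For small $\delta$, every scheme has $k_1\ge k_0$ and $k_1\ge N^{\nu+\delta}$. Since $r^1$ is orthogonal to $\mathcal S_{k_1}\supseteq\mathcal S_{k_0}$,
$$\langle\widehat a_i-a,\widehat b_i-b\rangle_w=\langle r^1,g^0_{k_1}-g^0\rangle_w+\langle\epsilon^1_i,r^0\rangle_w+\langle\epsilon^1_i,\epsilon^0_i\rangle_w.\tag{A.1}$$
The first term is $O(k_1^{-1/(2\nu)})=o(N^{-1/2})$. By Lemma 1, the second has mean square $\lesssim k_0^{-2s}/m_1$, and it vanishes if $k_0=k_1$. The third has mean square $\lesssim k_0/(m_0m_1)$. If $g^0$ is fitted locally, the third terms are uncorrelated across machines, up to negligible errors.

Hence the average of the last two terms has mean square $\lesssim$
$$\frac{k_0}{Km_0^2}\ \ \text{in L},\qquad \frac{k_0^{-2s}}m+\frac{k_0}{Km_0m}\ \ \text{in H},\qquad m^{-(1+4s)/(1+2s)}\ \ \text{in S}.$$
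Each is $O(N^{-1-c})$ for some $c>0$. For H, use $e>1-2s(1-\kappa)$ and $m\ge n$. For S, use $e>(1+2s)/(1+4s)$.

If $\pi$ is known, take $\widehat a_i=a$ and fit $b$ locally as in L. The left side of (A.1) is then zero, so the conclusion holds for every $\kappa$. ∎

*Proof of Theorem 1(a):* The joint density of $(V,T)$ is bounded, so
$$-\nabla\Psi(\beta)=2{\rm E}\big[|\tau-I(Y\le X^{\rm T}\beta)|XX^{\rm T}\big]$$
is Lipschitz in $\beta$. It is also uniformly positive definite.

By Lemma 1, the initial weights have $L^2(P)$ error $O_p(N^{-c})$ for some $c>0$. The initial weighted loss then has gradient $O_p(N^{-c})$ at $\beta_0$, and it is uniformly strongly convex with probability tending to one. Thus $\beta^{(0)}-\beta_0$ and $\widehat H-H$ are $O_p(N^{-c})$.

Apply Lemma 2 to each fresh block, conditionally on $\beta^{(l)}$. The oracle summand is Lipschitz in $\beta$, so its centered average at $\beta^{(l)}$ can be replaced by that at $\beta_0$. If stage $l$ has $N_l$ records, and $\bar\varphi_l$ is their average of $\varphi_P$, we obtain
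$$\beta^{(l+1)}-\beta_0=\bar\varphi_l+O_p(N^{-c})\|\beta^{(l)}-\beta_0\|+o_p(N_l^{-1/2}).$$
A constant number of stages gives $\beta^{(l_0)}-\beta_0=O_p(\sqrt{L/N})$. The last stage has $N_{l_0}/N\to1$ and gives (2.3).

Each posted number takes $O(L^4)$ bits. Each machine posts $O(1)$ numbers in scheme L, and $O(1+m/K)$ numbers in H and S. Choose $e<\kappa+\gamma$, or $e<\kappa$ when $\kappa>e_*(\kappa)$. ∎

### B. The lower bound

We first study a finite experiment. Its parameter is $\vartheta=(\theta,\eta)\in[-1/2,1/2]^{2k}$. A record consists of a *label* $J$, uniform on $\{1,\dots,2k\}$, and a *sign* $\xi\in\{\pm1\}$ with conditional mean $\vartheta_J$. Its score for $\vartheta_J$ is $\sigma=\xi/(1+\xi\vartheta_J)$. Given $J$, the score is centered, is bounded by 2, and has variance at most $4/3$.

Let $\chi$ be a smooth odd function with $\chi(u)=u$ for $|u|\le L$, $|\chi|\le2L$, and $|\chi'|,|\chi''|\le1$. Under the prior $\mu_\varrho$, $0\le\varrho\le1/2$, the pairs $(x_j,y_j)$, $j\le k$, are independent standard bivariate normal vectors with correlation $\varrho$. For amplitudes $\alpha_1,\alpha_2\le1/(4L)$, set
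$$\theta_j=\alpha_1\chi(x_j),\qquad\eta_j=\alpha_2\chi(y_j),\qquad\omega=(x,y).$$
Fix a $B$-bit protocol and a test $\phi\in[0,1]$ based on it. Let $p(\varrho)$ be the mean of $\phi$ under $\mu_\varrho$. Differentiating the normal density and integrating by parts gives
$$p'(\varrho)={\rm E}_{\mu_\varrho}\sum_j\partial_{x_j}\partial_{y_j}{\rm E}_\vartheta\phi.\tag{A.2}$$

In Lemmas 3–5 we condition on the public randomness. Let $Z_i$ be the data of machine $i$. The probability of reaching a node $\mathsf t$ given all data has the form $\prod_if_i(\mathsf t,Z_i)$, with $0\le f_i\le1$. Consequently, for fixed $\vartheta$, *the machines' data remain independent given $\mathsf t$*, and the conditional law of $Z_i$ changes only when machine $i$ writes.

The first bound uses a variance decomposition with opposite orderings on the two sides, a device also used for two parties in [20].

**Lemma 3:** *If $n\le k\le N$, then $|p'(\varrho)|\lesssim\alpha_1\alpha_2\sqrt{N(n+KB)/k}$.*

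*Proof of Lemma 3:* Fix $\omega$, and let $S_{ij}$ be the sum of the scores with label $j$ on machine $i$. The integrand in (A.2) is
$$\alpha_1\alpha_2\,{\rm E}_\vartheta\Big[\phi\sum_{i,i'}\sum_{j\le k}c_jS_{ij}S_{i',k+j}\Big],\qquad c_j=\chi'(x_j)\chi'(y_j).$$
The sum over $i=i'$ has second moment $O(Kn^2/k)=O(nN/k)$.

The sum over $i\ne i'$ is four times the average, over all sets $\mathcal I$ of machines, of $\sum_jc_jA_jA'_j$, where
$$A_j=\sum_{i\in\mathcal I}S_{ij},\qquad A'_j=\sum_{i\notin\mathcal I}S_{i,k+j}.$$
Fix $\mathcal I$ and condition on all labels. Outside a negligible event, each label occurs at most $L$ times on each machine and at most $LN/k$ times in total. Hoeffding's inequality then gives $A_j^2,A_j'^2\le L^3N/k$ outside a negligible event.

Let $\mathcal A_j$ be generated by $\Pi$ and the signs in $\mathcal I$ with labels below $j$. Let $\mathcal A_j'$ be generated by $\Pi$ and the signs outside $\mathcal I$ with labels above $k+j$. Put $\bar A_j={\rm E}[A_j|\mathcal A_j]$ and $D_j=A_j-\bar A_j$, and define the primed versions likewise.

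Given $\Pi$, primed and unprimed variables are independent. Moreover, ${\rm E}[D_jA_l|\Pi]=0$ for $l<j$, ${\rm E}[D'_jA'_l|\Pi]=0$ for $l>j$, and ${\rm E}[D_jD_l|\Pi]=0$ for $l\neq j$. The variables
$$A_jA_j'-D_jD_j'=\bar A_jA_j'+D_j\bar A_j'$$
are therefore orthogonal. They have the same conditional means given $\Pi$ as $A_jA'_j$. Using ${\rm E}[D_j^2|\Pi]\le{\rm E}[A_j^2|\Pi]$, we get
$${\rm E}\Big({\rm E}\Big[\sum_jc_jA_jA_j'\Big|\Pi\Big]\Big)^2\le2\sum_j{\rm E}\big[\bar A_j^2A_j'^2+A_j^2\bar A_j'^2\big]\lesssim1+\frac Nk\sum_j{\rm E}\big[\bar A_j^2+\bar A_j'^2\big].$$

Given $\mathcal A_j$, the machines are still independent. Hence the terms ${\rm E}[S_{ij}|\mathcal A_j]$ are orthogonal in $i$. Let $\boldsymbol\xi_j$ be the signs in $\mathcal I$ with label $j$. Since $|S_{ij}|\le2L$, Pinsker's inequality on each machine gives
$${\rm E}\bar A_j^2\le8L^2\,\mathsf I(\boldsymbol\xi_j;\Pi\,|\,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}),$$
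where $\mathsf I$ is mutual information. These information terms sum to at most the entropy of $\Pi$, which is at most $KB$. The primed terms are treated in the same way. The Cauchy–Schwarz inequality finishes the proof. ∎

The second bound needs a matrix inequality. Its proof follows Tropp's method [22].

**Lemma 4:** *Fix $\vartheta$. Let $A_i(\mathsf t)={\rm E}_\vartheta[A_i(Z_i)|\mathsf t]$ be symmetric matrices whose dimension is at most a fixed power of $N$. Suppose $\|A_i(\mathsf t)\|_{\rm op}\le1/2$ at every node. Outside a negligible event,*
$$\sum_i\log\{I+A_i(\Pi)\}\preceq\Big\{L^2+\lambda_{\max}\Big(\sum_i{\rm E}_\vartheta A_i\Big)\Big\}I.$$

*Proof of Lemma 4:* Lieb's theorem [11] states that $A\mapsto{\rm tr}\exp(S+\log A)$ is concave on positive definite matrices, for every symmetric $S$. Each $A_i(\mathsf t)$ is a martingale along the protocol, and only one of them changes at each step. Hence ${\rm tr}\exp\sum_i\log\{I+A_i(\mathsf t)\}$ is a supermartingale. Apply Markov's inequality, using $\log(I+A)\preceq A$ at the root. ∎

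The next lemma is the main step. We integrate by parts along a vector field that avoids the directions which the transcript has measured precisely. The use of a resolvent for this purpose is suggested by the Helffer–Sjöstrand variance formula [8].

**Lemma 5:** *Let $\alpha_1=\alpha_2=\alpha$. Consider $K'$ machines with $n\le k$ records and $B\geq 1$ bits each, where $K',k\le N^2$. Suppose that, for a fixed $\delta>0$,*
$$B\alpha^2\le N^{-\delta},\qquad K'(B\alpha^2+n^2\alpha^4/k)\le kN^{-\delta}.$$
*Under $\mu_0$, every function $\widehat F$ of the transcript that is bounded by a fixed power of $N$ satisfies*
$${\rm E}(\widehat F-\langle x,y\rangle)^2\ge(1-o(1))k.$$

*Proof of Lemma 5:* We make two changes, each of negligible effect in total variation. First, condition each machine's labels on no label occurring more than $L$ times. This event does not involve $\vartheta$. Second, flip each written bit with probability $e^{-L^2}$. Now $e^{-BL^2}\le f_i\le1$ at every node.

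Put $\lambda=N^{\delta/2}$ and fix an integer $D>2+6/\delta$. Let $\varepsilon=C_DBL^3\alpha^2$ for a large constant $C_D$. For large $N$,
$$\lambda\varepsilon\le N^{-\delta/3},\qquad K'(\lambda\varepsilon)^D=o(1),\qquad K'\varepsilon=o(k).\tag{A.3}$$

*Step 1: Derivatives of the likelihood.* Let $h_i={\rm E}_\vartheta f_i(\mathsf t,Z_i)$. For a set $I$ of records on machine $i$, define
$$\mathsf W_i^{(r)}(I)=\sum_{l_1,\dots,l_r\in I\ \text{distinct}}\ \bigotimes_{j=1}^r\alpha\,\sigma_{l_j}e_{J_{l_j}},$$
where the $e_j$ are coordinate vectors. We omit $I$ when it contains all the records. The likelihood of each record is affine in $\vartheta$, so
$$M_i^{(r)}:=\alpha^r\nabla_\vartheta^rh_i/h_i={\rm E}_\vartheta[\mathsf W_i^{(r)}|\mathsf t].$$
These tensors are symmetric. Square brackets will denote contraction.

Let $Q$ be a tensor of order $r$, where $1\le r\le D+1$. Given the labels, $\langle Q,\mathsf W_i^{(r)}(I)\rangle$ has second moment at most $r!(4L\alpha^2/3)^r\|Q\|^2$. It is a polynomial of degree $r$ in independent signs whose atoms have probability at least $1/4$. For such polynomials, hypercontractivity [16, Ch. 10] gives $\|\cdot\|_{u}\le(2\sqrt u)^r\|\cdot\|_2$ for the moment norms of order $u\ge2$.

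The conditional density $f_i/h_i$ has mean 1 and is at most $e^{BL^2}$. Its norm of the order conjugate to $BL^2$ is thus at most $\exp(1)$. Hölder's inequality, with $u=2BL^2$, gives at every node
$${\rm E}_\vartheta\big[\langle Q,\mathsf W_i^{(r)}(I)\rangle^2\big|\mathsf t\big]\le\varepsilon^r\|Q\|^2,\qquad\|M_i^{(r)}\|^2\le\varepsilon^r.\tag{A.4}$$

For matrices $Q$, define the quadratic form
$$\Gamma_i(Q)={\rm E}_\vartheta\big[{\rm E}_I\langle Q,\mathsf W_i^{(2)}(I)\rangle^2\big|\mathsf t\big],$$
where $I$ is a uniformly random set of records. We have $\mathsf W_i^{(r+1)}=2^{r+1}{\rm E}_I[\mathsf W_i^{(2)}(I)\otimes\mathsf W_i^{(r-1)}(I^c)]$, with $\mathsf W_i^{(0)}=1$. The Cauchy–Schwarz inequality and (A.4) give
$$\|M_i^{(r+1)}[Q]\|^2\le4^{r+1}\varepsilon^{r-1}\Gamma_i(Q),\qquad1\le r\le D.\tag{A.5}$$

*Step 2: Two matrix bounds.* At every node $0\preceq\Gamma_i\preceq\varepsilon^2I$. At the root $\Gamma_i\preceq C\alpha^4n^2k^{-2}I$, because any two given labels occur in two given records with probability $O(k^{-2})$. Apply Lemma 4 to $\Gamma_i/(2\varepsilon^2)$, using $\log(1+u)\ge u/2$ on $[0,1/2]$. At $\Pi$ this gives
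$$\sum_i\Gamma_i\preceq(4\varepsilon^2L^2+CK'\alpha^4n^2k^{-2})I=o(1)I.\tag{A.6}$$
Next apply Lemma 4 to the centered matrices $-\lambda M_i^{(2)}$, using $\log(1+u)\ge u-u^2$ on $[-1/2,1/2]$. This gives
$$-\sum_iM_i^{(2)}\preceq\lambda\sum_i(M_i^{(2)})^2+(L^2/\lambda)I.\tag{A.7}$$

Let $\mathcal G$ be the event on which (A.6) and (A.7) hold and $\|\omega\|_\infty<L$. Its complement is negligible. By (A.4), every integrand below is bounded everywhere by a fixed polynomial in $N$ and $\|\omega\|$. It therefore suffices to prove pointwise bounds on $\mathcal G$, where $\nabla_\omega=\alpha\nabla_\vartheta$.

*Step 3: The vector field.* For $u\in\mathbb R^k$, put $u^x=(u,0)$ and $u^y=(0,u)$ in $\mathbb R^{2k}$. Define a linear map $\Theta=\Theta(\Pi,\omega)$ by
$$\Theta u=\big(\lambda^{(r-1)/2}M_i^{(r)}[u^\bullet]\big)_{\bullet\in\{x,y\},\ i\le K',\ 1\le r\le D}.$$
Set
$$\Omega=(I_k+\Theta^{\rm T}\Theta)^{-1},\qquad v=\Omega y.$$
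By (A.3) and (A.4),
$$\|\Theta\|^2\le2K'\varepsilon=o(k),\qquad\|v\|^2+\|\Theta v\|^2=\langle y,v\rangle\le\|y\|^2.\tag{A.8}$$

Fix a block $\circ\in\{x,y\}$. Let $\partial_j$ differentiate in its $j$th coordinate, and let $\mathbf m_i\in\mathbb R^k$ be that block of $M_i^{(1)}$. Then
$$\partial_jM_i^{(r)}=M_i^{(r+1)}[e_j^\circ]-\mathbf m_{ij}M_i^{(r)}.$$
Let $\Delta_\circ$ be the $k\times k$ matrix whose $j$th column is $\{\partial_j(\Theta^{\rm T}\Theta)\}v$. We claim that on $\mathcal G$
$$\|\Omega^{1/2}\Delta_\circ\Omega^{1/2}\|=o(1)\|y\|.\tag{A.9}$$

The $j$th column is $\Theta^{\rm T}(\partial_j\Theta)v+(\partial_j\Theta)^{\rm T}\Theta v$. Since $\|\Omega^{1/2}\Theta^{\rm T}\|_{\rm op}\le1$, the squared contribution of the first summand is at most
$$\sum_j\|(\partial_j\Theta)v\|^2\le2(\lambda^{-1}+\varepsilon)\|\Theta v\|^2+4K'\lambda^{D-1}\varepsilon^{D+1}\|v\|^2=o(1)\|y\|^2.$$
Here each tensor of order at most $D$ is absorbed in $\|\Theta v\|^2$, and (A.4) bounds the tensor of order $D+1$.

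For the second summand, take any $\widetilde Q$ with $\|\widetilde Q\|=1$ and put $Q=\Omega^{1/2}\widetilde Q\Omega^{1/2}$. The inner product of its contribution with $\widetilde Q$ is $\langle\sum_j(\partial_j\Theta)Qe_j,\Theta v\rangle$. The $(\bullet,i,r)$ component of the first vector is
$$\lambda^{(r-1)/2}\big(M_i^{(r+1)}[Q^{\bullet\circ}]-M_i^{(r)}[(Q\mathbf m_i)^\bullet]\big),$$
where $Q^{\bullet\circ}$ places $Q$ in the corresponding block of a $2k\times2k$ matrix. By (A.3)–(A.6), the squared norm of that vector is at most $o(1)+C\varepsilon\sum_i\|Q\mathbf m_i\|^2$. Since $\sum_i\mathbf m_i\mathbf m_i^{\rm T}\preceq\Omega^{-1}$,
$$\sum_i\|Q\mathbf m_i\|^2\le{\rm tr}(Q\Omega^{-1}Q^{\rm T})\le1.$$
Together with (A.8), this proves (A.9).

The Jacobians of $v$ are $\nabla_xv=-\Omega\Delta_x$ and $\nabla_yv=\Omega-\Omega\Delta_y$. Also ${\rm tr}\,\Omega\ge k-\|\Theta\|^2$. Hence on $\mathcal G$
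$$\big|{\rm tr}\{(\nabla_xv)^2\}\big|=o(1)\|y\|^2,\qquad{\rm div}_yv\ge k-o(k)-o(\sqrt k)\|y\|.\tag{A.10}$$

*Step 4: Integration by parts.* Put $\Lambda=\sum_i\log h_i$. Given $\Pi$, the density of $\omega$ is proportional to $\exp(\Lambda-\|\omega\|^2/2)$.

By conditional independence, ${\rm E}_\vartheta\langle M_i^{(1)},M_{i'}^{(1)}\rangle={\rm E}_\vartheta\langle\mathsf W_i^{(1)},\mathsf W_{i'}^{(1)}\rangle=0$ for $i\ne i'$. Thus ${\rm E}\|\nabla_\omega\Lambda\|^2\le K'\varepsilon=o(k)$. Integrating by parts in $y$ and using (A.8) and (A.10), we get
$${\rm E}\langle y,v\rangle={\rm E}\,{\rm div}_yv+{\rm E}\langle\nabla_y\Lambda,v\rangle\ge(1-o(1))k.\tag{A.11}$$

Let $\Xi=\langle v,x-\nabla_x\Lambda\rangle-{\rm div}_xv$. Integration by parts in $x$ gives ${\rm E}[\Xi F]={\rm E}\langle v,\nabla_xF\rangle$ for smooth $F(\Pi,\omega)$ of polynomial growth. In particular,
$${\rm E}\big[\Xi(\langle x,y\rangle-\widehat F)\big]={\rm E}\langle y,v\rangle.$$
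Taking $F=\Xi$ and integrating by parts once more gives
$${\rm E}\,\Xi^2={\rm E}\big[\|v\|^2-v^{\rm T}(\nabla_x^2\Lambda)v+{\rm tr}\{(\nabla_xv)^2\}\big].$$
On $\mathcal G$ we have $-\nabla_\omega^2\Lambda=\sum_i(M_i^{(1)}M_i^{(1){\rm T}}-M_i^{(2)})$. By (A.7),
$$-v^{\rm T}(\nabla_x^2\Lambda)v\le\|\Theta v\|^2+(L^2/\lambda)\|v\|^2.$$
Now (A.8) and (A.10) give ${\rm E}\,\Xi^2\le(1+o(1))k$. The Cauchy–Schwarz inequality and (A.11) prove the lemma. ∎

Lemma 5 concerns estimation at the scale $\sqrt k$. We turn it into a testing bound by running a test on many groups of machines.

**Lemma 6:** *Let $\alpha_1=\alpha_2=\alpha$ and $n\le k\le N$. Put $\mathcal J=K(B\alpha^2+n^2\alpha^4/k)$. If $B\alpha^2\le N^{-\delta}$ and $1\le\mathcal J\le kN^{-\delta}$ for a fixed $\delta>0$, then $|p'(\varrho)|\lesssim(N^\delta\mathcal J)^{1/2}$.*

*Proof of Lemma 6:* We may assume $|p'(\varrho)|\ge1$. Let $g(\omega)={\rm E}_{\alpha\chi(\omega)}\phi$. The covariance $\Sigma_\varrho$ of $\mu_\varrho$ is at least $I/2$. Take $G\sim\mathcal N(0,\Sigma_\varrho-I/4)$ and put $\bar g(\omega)={\rm E}_G\,g(G+\omega/2)$.

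Under $\mu_0$, expand $\bar g=\sum_{j,l}\bar g_{jl}$ into Hermite components of degree $j$ in $x$ and $l$ in $y$. Then $\bar g_{11}=x^{\rm T}Qy$ for some matrix $Q$. By (A.2),
$${\rm tr}\,Q={\rm E}[\bar g\,\langle x,y\rangle]=p'(\varrho)/4.$$

Bernstein's inequality bounds the derivative at 0 of a polynomial of degree at most $L^2$ by $2L^2$ times its supremum norm on $[-1/2,1/2]$. By the Hahn–Banach theorem, there is a signed measure $\varsigma$ on this interval with total variation at most $2L^2$ and $\int t^jd\varsigma=I(j=1)$ for $0\le j\le L^2$. Its higher moments are uniformly negligible.

Consider the following run on $K$ machines. Publicly and independently draw $G$, standard normal vectors $x',y'$, a uniform signed permutation matrix $\mathsf U$, and $t,t'$ from the normalized measure $|\varsigma|$. Put
$$\omega'=G+\tfrac12\big(t\mathsf Ux+\sqrt{1-t^2}\,x',\ \ t'\mathsf Uy+\sqrt{1-t'^2}\,y'\big),$$
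and let $\mathbf c$ be the part of $\omega'$ that does not involve $\omega$.

Each machine applies $\mathsf U$ to the labels and signs in each block. It then replaces $\xi$ by a sign with conditional mean $\alpha\mathbf c_J+t\xi/2$, using $t'$ in the second block and truncating to $[-1,1]$ if necessary. Outside a negligible event for $\omega$ and the public draws, the new records have parameter $\alpha\chi(\omega')$.

Run the test on these records. Multiply its value by the squared total variation of $\varsigma$ and by the signs of $\varsigma$ at $t$ and $t'$. The output $\mathsf Z$ is bounded by $4L^4$.

Averaging over $x',y'$ multiplies $\bar g_{jl}$ by $t^jt'^l$. Integrating against $\varsigma\otimes\varsigma$ therefore leaves only $\bar g_{11}$, up to an error that is negligible in mean square. Finally, ${\rm E}\,\mathsf U^{\rm T}Q\mathsf U=({\rm tr}\,Q/k)I$. Thus, with an error of the same kind,
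$${\rm E}[\mathsf Z|\omega]=\frac{p'(\varrho)}{4k}\langle x,y\rangle.$$

Perform $r=\lfloor kN^{-\delta}/\mathcal J\rfloor$ runs, on disjoint groups of machines and with independent public draws. Let $\widehat F$ be $4k/p'(\varrho)$ times the average output. The runs are independent given $\omega$, so the mean squared error of $\widehat F$ is $\lesssim k^2/\{r\,p'(\varrho)^2\}$. Lemma 5 with $K'=rK$ bounds it below by $k/2$. Hence $p'(\varrho)^2\lesssim k/r\le2N^\delta\mathcal J$. ∎

We now embed the finite experiment in the regression problem. As in [19], the density of $V$ among the complete cases is held fixed.

**Lemma 7:** *Let $k\le N$ be the $d$th power of an integer, and let $0<\alpha_j\le k^{-s_j/d}/L^2$ for $j=1,2$. Suppose that $\varrho\sqrt k\to\infty$, and that $|p(\varrho)-p(0)|\to0$ uniformly over $B$-bit tests. Then, for some $c>0$, all $B$-bit estimators satisfy*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\widehat\beta-\beta(P)\|\ge c\varrho\alpha_1\alpha_2\big)\ge1/2.$$

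*Proof of Lemma 7:* Let $y_\tau\in(0,1)$ be the $\tau$-expectile of the uniform law on $[0,1]$. Choose a nonzero smooth function $\Phi$, supported inside the unit cube, with $|\Phi|\le1$ and orthogonal to all polynomials of degree at most 2. Partition $[0,1]^d$ into $k$ equal cubes. If cube $j$ lies in $\{v_1\ge(1+y_\tau)/2\}$, let $\Phi_j$ be the copy of $\Phi$ rescaled to that cube. Otherwise put $\Phi_j=0$.

Write $\theta(v)=\sum_j\theta_j\Phi_j(v)$ and $\eta(v)=\sum_j\eta_j\Phi_j(v)$. Choose $\zeta:\mathcal T\to[-1,1]$ with $\sum_t\zeta(t)=0$ and $\sum_t\zeta(t)t\ne0$. Define a missing-at-random law $P_\vartheta$ by
$$f=1+\theta/2,\qquad a=2+\theta,\qquad p_t=\{1+\eta\zeta(t)\}/|\mathcal T|.$$
The relevant Hölder norms of $\theta$ and $\eta$ are $O(1/L)$. Thus $P_\vartheta\in\mathcal P$ for large $N$.

We have $f\pi=1/2$ and $f(1-\pi)=(1+\theta)/2$. A machine can therefore turn $(J,\xi)$ into a record from $P_\vartheta$ without knowing $\vartheta$:

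- If $J=j\le k$, set $R=0$ and draw $V$ from the density $k(1+\xi\Phi_j)$ on cube $j$.
- If $J=k+j$, set $R=1$, draw $V$ uniformly on cube $j$, and set $T=t$ with probability $\{1+\xi\Phi_j(V)\zeta(t)\}/|\mathcal T|$.

Hence every regression protocol gives a protocol for the finite experiment with the same budget.

Let $\beta^*=(y_\tau,0,\dots,0)^{\rm T}$, which is the parameter at $\vartheta=0$. On the support of each $\Phi_j$, the function $\ell_{\beta^*}$ is a polynomial of degree at most 2 in $v$. The terms of $\Psi_\vartheta(\beta^*)$ that are linear in $\vartheta$ thus vanish, and
$$\Psi_\vartheta(\beta^*)=\frac{\bar\zeta}k\sum_jc_j\theta_j\eta_j,\qquad c_j=\frac k2\int\psi_\tau(v_1-y_\tau)\Phi_j(v)^2dv.\tag{A.12}$$
Here $\bar\zeta\ne0$ has $T$-block $|\mathcal T|^{-1}\sum_t\zeta(t)t$ and is zero elsewhere. The $c_j$ are nonnegative and bounded, and their average $\bar c$ is bounded away from zero. Under $\mu_\varrho$,
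$$k^{-1}\sum_jc_j\theta_j\eta_j=\alpha_1\alpha_2\{\bar c\varrho+O_p(k^{-1/2})\}.$$

The Hessian is bounded above and below, so $\|\beta(P_\vartheta)-\beta^*\|\asymp\|\Psi_\vartheta(\beta^*)\|$. For a small constant $c$, with probability tending to one, this distance is below $c\varrho\alpha_1\alpha_2$ under $\mu_0$ and above $3c\varrho\alpha_1\alpha_2$ under $\mu_\varrho$.

Take $\phi=I(\|\widehat\beta-\beta^*\|\ge2c\varrho\alpha_1\alpha_2)$. On these events, a wrong decision forces an estimation error of at least $c\varrho\alpha_1\alpha_2$. The two error probabilities sum to $p(0)+1-p(\varrho)\to1$, which proves the lemma. ∎

*Proof of Theorem 1(b):* After increasing $\gamma$ slightly, we may take $B=\lceil N^\gamma\rceil$. We have $\kappa>1-\nu$ and $\kappa+\gamma<e_*(\kappa)$. Put $\mathcal C=KB$. We verify the hypotheses of Lemma 7 with $\varrho\alpha_1\alpha_2=N^{-1/2+\delta}$, for a sufficiently small $\delta>0$.

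*Case 1: $\kappa+\gamma<\nu$.* Choose $\nu'$ with
$$\max\{1-\kappa,\ \kappa+\gamma,\ \nu/(1+\nu)\}<\nu'<\nu.$$
Take $k\asymp N^{\nu'}$, $\alpha_j=k^{-s_j/d}/L^2$ and $\varrho=N^{-1/2+\delta}/(\alpha_1\alpha_2)$. Then $\varrho\to0$ because $\nu'<\nu$, and $\varrho\sqrt k\to\infty$ because $\nu'>\nu/(1+\nu)$. Lemma 3 gives
$$|p(\varrho)-p(0)|\lesssim N^\delta\sqrt{(n+\mathcal C)/k},$$
which is a negative power of $N$.

*Case 2: $\kappa+\gamma\ge\nu$.* Now
$$\gamma<(1-2s)(1-\kappa),\qquad\kappa+\gamma<\frac{1+2s}{1+4s}.\tag{A.13}$$
Also $\mathcal C\ge\max(K,n)$, so $\mathcal C^2\ge N$. Take $\alpha_1=\alpha_2=\alpha$, with
$$\alpha^2=N^{4\delta}\,\frac{\mathcal C}N,\qquad k\asymp N^{8\delta}\max\Big(n,\frac{\mathcal C^2}N\Big),\qquad\varrho=N^{-3\delta}\frac{\sqrt N}{\mathcal C}.$$
For small $\delta$ we have $n\le k\le N$.

By (A.13), both $Bn^{2s-1}$ and $\mathcal C^{1+4s}N^{-1-2s}$ are negative powers of $N$. The same is therefore true of $\alpha^2k^{2s}$, which gives the amplitude condition in Lemma 7. Since $s>1/4$, (A.13) also gives $2\gamma<1-\kappa$. Hence $B\alpha^2=N^{4\delta}B^2/n\le N^{-\delta}$. Finally,
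$$\mathcal J=\mathcal C\alpha^2+nN\alpha^4/k\asymp N^{4\delta}\mathcal C^2/N$$
lies between 1 and $kN^{-\delta}$. Lemma 6 gives
$$|p(\varrho)-p(0)|\lesssim\varrho\,(N^\delta\mathcal J)^{1/2}\asymp N^{-\delta/2}.$$
Moreover, $\varrho\to0$, $\varrho^2k\ge cN^{2\delta}$ and $\varrho\alpha^2=N^{-1/2+\delta}$.

In both cases Lemma 7 applies. It proves part (b), with $\delta/2$ in place of $\delta$. ∎
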